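\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Tb}{\mathbf{T}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
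\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Pib}{\boldsymbol{\Pi}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\zetab}{\boldsymbol{\zeta}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Minimum-Cut Law for Low-Noise Distributed\\ Parameter Estimation in Random Fourier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the output layer of a randomized one-hidden-layer network with cosine features a group of agents can estimate from a given number of measurements. Inputs come from arbitrary densities and frequencies from an arbitrary even density. The input dimension is fixed, while the width, the sample size and the space-bandwidth product grow proportionally. We prove that the numerical rank of the feature matrix is asymptotically the value of a minimum cut between the input and frequency densities. For a Gaussian prior and Gaussian noise that vanishes subexponentially, this gives the exact limit of the optimal error. It also gives the critical sample size, which can exceed the number of weights by any factor. As the noise vanishes, a consensus+innovation update on stored measurements comes within any fixed tolerance of the optimal error in a number of iterations independent of the width. For bounded, compactly supported frequency densities, and under a coverage condition on the inputs, the same sample size separates exponential from subexponential conditioning.
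\end{abstract}

\section{Introduction}
A randomized one-hidden-layer network draws its hidden layer at random and learns only the output weights \cite{rr07,rr08}. Training is then a linear estimation problem, which suits multi-agent methods of the {\it consensus+innovation} type \cite{kar}. Wang and Shahrampour \cite{ws} studied such a method for agents that cannot identify the weights individually. Assuming that the pooled covariance of the features is invertible, they proved asymptotic unbiasedness and bounded the second moment of the error. Their bound is expressed through a smallest eigenvalue that is not estimated. It leaves open when the agents' data suffice to estimate the weights, and how many measurements this takes.

Invertibility does not settle these questions. Cosine features with distinct frequencies (up to sign) are linearly independent analytic functions. If inputs and frequencies have densities, the matrix of $M$ features at $N$ inputs therefore has rank $\min\{M,N\}$ almost surely, even for a single agent confined to a tiny region. Many of its singular values may nevertheless be exponentially small. What governs estimation is the {\it numerical} rank.

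Several results bear on this quantity. Let $s$ be the bandwidth and $d$ the input dimension. When inputs and frequencies both fill continuous regions, the number of degrees of freedom is the space-bandwidth product, which is of order $s^d$ \cite{landau}. Exponential ill-conditioning is known for contiguous blocks of the discrete Fourier matrix \cite{barnett}, and Ming and Yu \cite{ming} prove it for random feature matrices by low-dimensional approximation. Spectral results are available for uniformly subsampled discrete Fourier matrices \cite{farrell} and for random Vandermonde matrices \cite{tucci}, where at least one side lies on a grid. When both sides are random and off the grid, Chen and Schaeffer \cite{chen} prove good conditioning for Gaussian inputs and frequencies if $N\gtrsim M\log M$ and $M\lesssim s^{d/2}$. Work on line-of-sight wireless channels finds the numerical rank for uniformly placed nodes up to logarithmic factors \cite{ozgur,dlp}. Exact asymptotics are known when $d$ grows in proportion to $M$ and $N$, and there the transition occurs where the numbers of features and samples agree \cite{liao}. To our knowledge, the numerical rank has not been determined in fixed dimension when $M$, $N$ and $s^d$ are comparable, which is the regime where all three constraints compete.

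Our main contribution is an exact formula in this regime. The numerical rank is the value of a minimum cut between the input density and the frequency density, for any input density and any even frequency density (Theorem \ref{T1}). It can be strictly smaller than $M$, $N$ and the space-bandwidth product at the same time. The formula gives the optimal low-noise error under a Gaussian prior, together with the critical sample size (Theorem \ref{T2}). A distributed update that reuses stored measurements approaches this error in a number of iterations independent of $M$, and for bounded densities the cut shows which weights and predictions it recovers (Theorem \ref{T3}). Under additional support and coverage conditions, the critical sample size is also the threshold for exponential ill-conditioning (Theorem \ref{T4}).

The upper bound on the rank is a dimension count in the spirit of \cite{landau,ming}. The main work is the matching lower bound. We turn a maximum flow into one deterministic placement of inputs and frequencies with large numerical rank. We then show that a random placement has almost as large a regularized determinant as the best placement near it.

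\section{Problem Statement}
\noindent
{\bf Notation:} The table lists the symbols used most often.
\begin{center}
\begin{tabular}{|c||c|}
\hline
$[n]$ & the set $\{1,\ldots,n\}$\\ \hline
$\Ib$, $\1$ & identity matrix, all-ones vector in $\R^n$\\ \hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or operator norm, Frobenius norm\\ \hline
$\lambda_j(\cdot)$ & $j$-th largest eigenvalue\\ \hline
$|A|$, $A^c$ & volume (cardinality if $A$ is an index set), complement\\ \hline
$p(A)$ & mass of $A$ under the density $p$\\ \hline
$(u)_+$ & $\max\{u,0\}$\\ \hline
w.h.p. & with probability tending to one as $s\to\infty$\\ \hline
\end{tabular}
\end{center}

\subsection{One-Hidden-Layer Neural Networks: The Centralized Problem}
The regression function on $\R^d$ is
\begin{equation*}
f_{\thetab}(\xb)=\sum_{l=1}^M\theta_l\,\phi(\xb,\omegab_l),\qquad
\phi(\xb,\omegab)=\sqrt2\cos(2\pi s\,\xib^\top\xb+b),\qquad \omegab=(\xib,b).
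\end{equation*}
The hidden layer $\{\omegab_l\}$ is random and known to all agents, and $\thetab\in\R^M$ is unknown. Gaussian frequencies $\xib_l$ give the Gaussian-kernel features used in \cite{rr07,ws}. Increasing the bandwidth $s$ is equivalent to fixing the kernel width and enlarging the region that the agents observe.

\subsection{Local Measurements in Multi-agent Networks}
Each of $n$ agents receives $c$ measurements per time step. After $t$ steps, agent $i$ holds
\begin{equation*}
\yb_i=\Hb_i\thetab+\vb_i,\qquad [\Hb_i]_{jl}=\phi(\xb_{j,i},\omegab_l),\qquad \Hb_i\in\R^{ct\times M}.
\end{equation*}
Stacking these matrices gives $\Hb\in\R^{N\times M}$ with $N=nct$. We put $\Sm_i\triangleq\Hb_i^\top\Hb_i/M$ and $\Sm\triangleq\sum_i\Sm_i$. The numerical rank at level $\lambda$ is
\begin{equation*}
\rk_\lambda(\Sm)\triangleq\big|\{j:\lambda_j(\Sm)>\lambda\}\big|.
\end{equation*}

\begin{assumption}\label{A1}
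The frequencies $\xib_l$ have an even density $\tau$, the phases $b_l$ are uniform on $[0,2\pi]$, and the inputs of agent $i$ have a density $p_i$. These variables, the parameter $\thetab$ and the stacked noise vector are mutually independent. The noise has mean zero and covariance $\sigma_v^2\Ib$.
\end{assumption}

We write $p\triangleq n^{-1}\sum_ip_i$ for the pooled input density.

\begin{assumption}\label{A2}
The quantities $d,n,\tau,p_1,\ldots,p_n$ are fixed, and $s\to\infty$ with $M/s^d\to\mu$ and $N/s^d\to\kappa$, where $0<\mu,\kappa<\infty$.
\end{assumption}

\subsection{Multi-agent Network Model}
The next assumption is needed only in Theorem \ref{T3}.

\begin{assumption}\label{A3}
There are $n\ge2$ agents on a connected undirected graph with Laplacian $\Lb$. The mixing matrix is $\Pb=\Ib-\alpha\Lb$, where $0<\alpha\le1/(1+\lambda_1(\Lb))$.
\end{assumption}

\subsection{Distributed Estimation Update}
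Starting from $\hat\thetab_{i,0}=\mathbf 0$, agent $i$ iterates
\begin{equation}\label{update}
\hat\thetab_{i,k+1}=\sum_{j=1}^n\Pb_{ij}\hat\thetab_{j,k}+\alpha\Hb_i^\top(M\Ib+\Hb_i\Hb_i^\top)^{-1}(\yb_i-\Hb_i\hat\thetab_{i,k}).
\end{equation}
As in \cite{ws}, neighbors exchange only their current estimates. The update differs from that of \cite{ws} in two ways: the innovation reuses all stored local measurements, and it is normalized as in affine projection filters \cite{ozeki}. The local error is $\eb_{i,k}\triangleq\hat\thetab_{i,k}-\thetab$.

\section{Main Theoretical Results}
We first find the numerical rank. From it we derive the optimal error, the performance of \eqref{update}, and the behavior of the smallest eigenvalue. All proofs are in the Appendix.

\subsection{Numerical Rank}
For a measurable set $A$ of inputs and a measurable set $\Omega$ of frequencies, define (with $0\cdot\infty=0$)
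\begin{equation}\label{cut}
\cut(A,\Omega)\triangleq\kappa\,p(A^c)+\mu\,\tau(\Omega^c)+|A|\,|\Omega|,\qquad
\Rc\triangleq\min_{A,\Omega}\cut(A,\Omega).
\end{equation}
In units of $s^d$, the three terms count the rows outside $A$, the columns outside $\Omega$, and the degrees of freedom of the remaining block. For a given $A$, the symmetric set $\Omega=\{\mu\tau>|A|\}$ is optimal, so
\begin{equation}\label{cut2}
\Rc=\min_A\Big\{\kappa\,p(A^c)+\int\min\{\mu\tau(\xib),|A|\}\,d\xib\Big\}.
\end{equation}
The best $A$ of a given volume is a set on which $p$ is largest. Thus \eqref{cut2} minimizes a continuous function of $|A|\in[0,\infty]$, and the minimum is attained.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}-\ref{A2} hold. For every $\epsilon>0$ there are constants $\lambda,\gamma>0$, independent of $s$, such that w.h.p.
\begin{equation*}
(\Rc-\epsilon)s^d\le\rk_{\lambda}(\Sm)\le\rk_{e^{-\gamma s}}(\Sm)\le(\Rc+\epsilon)s^d.\tag*{$\Box$}
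\end{equation*}
\end{theorem}

Apart from an arbitrarily small fraction, the spectrum therefore has two parts. About $\Rc s^d$ eigenvalues are bounded below independently of the width, and the others are exponentially small in $M^{1/d}$.

\subsection{Optimal Error and Critical Sample Size}
With the conventions $0/0=0$ and $u/0=\infty$ for $u>0$, define
\begin{equation}\label{kstar}
\kappa^\star\triangleq\sup_A\frac{\int(\mu\tau(\xib)-|A|)_+\,d\xib}{p(A^c)}\in[\mu,\infty].
\end{equation}

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}-\ref{A2} hold with $\thetab\sim\Nc(\mathbf 0,\Ib/M)$ and Gaussian noise. Suppose that $\sigma_v\to0$ and $\log(1/\sigma_v)=o(s)$. Then, over all estimators with access to the hidden layer and to the data of all agents,
\begin{equation*}
\lim_{s\to\infty}\ \inf_{\hat\thetab}\ \E\|\hat\thetab-\thetab\|^2=1-\frac{\Rc}{\mu}.
\end{equation*}
The limit is zero if and only if $\kappa\ge\kappa^\star$. \hfill$\Box$
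\end{theorem}

To first order, consistent estimation thus takes $(\kappa^\star/\mu)M/(nc)$ time steps. The answer is the same whether the noise vanishes arbitrarily slowly or almost exponentially fast.

\subsection{Error of the Distributed Update}
\begin{theorem}\label{T3}
Let Assumptions \ref{A1}-\ref{A3} hold, and let $\thetab$ be deterministic or random with $\E\norm{\thetab}^2\le1$. For every $\epsilon>0$ there is a constant $C_\epsilon$, independent of $s$, $\thetab$, $\sigma_v$, $\alpha$ and the edge set, with the following property. For each fixed
\begin{equation*}
k\ge\frac{C_\epsilon}{\alpha\min\{1,\lambda_{n-1}(\Lb)\}}
\end{equation*}
and all large $s$,
\begin{equation}\label{err1}
\frac1n\sum_{i=1}^n\E\norm{\eb_{i,k}}^2\le1-\frac{\Rc}{\mu}+\epsilon+\alpha k\sigma_v^2.
\end{equation}
Suppose also that $p$ and $\tau$ are bounded, and let $(A_\star,\Omega_\star)$ attain the minimum in \eqref{cut} with $\Omega_\star=-\Omega_\star$. Then $C_\epsilon$ can be chosen so that, in addition,
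\begin{equation}\label{err2}
\frac1n\sum_{i=1}^n\E\bigg[\sum_{l:\,\xib_l\notin\Omega_\star}[\eb_{i,k}]_l^2+\int_{A_\star}\big(f_{\hat\thetab_{i,k}}-f_{\thetab}\big)^2p\,d\xb\bigg]\le\epsilon+3\alpha k\sigma_v^2.
\end{equation}
\hfill$\Box$
\end{theorem}

At low noise, the graph affects the number of iterations but not the attainable error. Inequality \eqref{err2} gives the cut an operational meaning. Even below the critical sample size, the agents predict correctly on $A_\star$, where inputs are dense, and they recover the weights outside $\Omega_\star$, where frequencies are sparse.

\subsection{Smallest Eigenvalue}
Theorem \ref{T1} does not control a vanishing fraction of the spectrum. Under stronger assumptions, $\kappa^\star$ is also the threshold for the last eigenvalue.

\begin{theorem}\label{T4}
Let Assumptions \ref{A1}-\ref{A2} hold.
\begin{itemize}
\item[(i)] If $\kappa<\kappa^\star$, there is $\gamma>0$ such that $\lambda_M(\Sm)\le e^{-\gamma s}$ w.h.p.
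\item[(ii)] Suppose that $\tau$ is bounded with compact support, and that $p$ is bounded away from zero on an open set of volume greater than $\mu\norm{\tau}_\infty$. If $\kappa>\kappa^\star$, then for every $\gamma>0$ we have $\lambda_M(\Sm)\ge e^{-\gamma s}$ w.h.p. \hfill$\Box$
\end{itemize}
\end{theorem}

The coverage condition is close to necessary: by \eqref{kstar}, $\kappa^\star=\infty$ whenever $|\{p>0\}|<\mu\norm{\tau}_\infty$. Unlike Theorems \ref{T1}-\ref{T3}, part (ii) covers Gaussian frequencies only after truncation.

\section{Numerical Examples}
The following are evaluations of \eqref{cut2} and \eqref{kstar}. No simulation is involved.

\noindent
{\bf Uniform Coverage:} Let $p$ be uniform on a set $K$. The expression in \eqref{cut2} is concave in $|A|\in[0,|K|]$, so
\begin{equation}\label{unif}
\Rc=\min\Big\{\kappa,\ \int\min\{\mu\tau,|K|\}\,d\xib\Big\}.
\end{equation}
The cuts $A=\emptyset$ and $A=K$ show that no density supported on $K$ does better. Uniform pooled coverage is therefore an optimal design for every sample size and every even $\tau$. It gives $\kappa^\star=\mu$ if $\mu\norm{\tau}_\infty\le|K|$, and $\kappa^\star=\infty$ otherwise.

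\noindent
{\bf Gain from Cooperation:} Let the agents sample uniformly from disjoint regions of unit volume, let $\tau$ be uniform on a centered unit cube, and let $\mu=n$. In the setting of Theorem \ref{T2}, an isolated agent has limiting error at least $1-1/n$, however large $\kappa$ is. The network has limiting error zero with $N=M$ measurements in total. This is a quantitative form of the local unobservability and global identifiability assumed in \cite{ws}.

\noindent
{\bf Gaussian Inputs and Frequencies:} Let $d=2$, let $p$ and $\tau$ be standard Gaussian, and put $\beta=\mu/(4\pi^2)$. The complement of a centered disc of area $2\pi u$ has mass $e^{-u}$. The critical number of measurements per weight is then
\begin{equation*}
\frac{\kappa^\star}{\mu}=\max_{0\le u\le\beta}\ \frac{e^u}{\beta}\Big(\beta-u-u\log\frac\beta u\Big).
\end{equation*}
It equals $1$ up to $\beta\approx3.6$. It is about $3.5$ at $\beta=6$ and about $64$ at $\beta=10$, and it is asymptotic to $2e^{\beta-2}/\beta^2$. The feature matrix is exponentially ill-conditioned on the whole interval $1\le\kappa/\mu<\kappa^\star/\mu$, and not only near $N=M$.

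\section{Conclusion}
We showed that a minimum cut between the input and frequency densities determines how much of a random Fourier network can be estimated at low noise, and that a consensus+innovation update approaches this limit. The results concern cosine features in fixed dimension, and the constants $\lambda$ and $C_\epsilon$ produced by the proofs are far from practical. Open questions include the exact error at a fixed noise level, a polynomial lower bound in Theorem \ref{T4}(ii), and the best error of updates that use each measurement only once.

\section*{Appendix}
Auxiliary symbols are local to each subsection, and $C$ denotes constants independent of $s$. We write $\mathrm{e}(u)=e^{2\pi\ii u}$. Two facts are used repeatedly. First, $\tr{\Sm}\le2N$. Second, deleting or changing one row or column of a matrix changes the number of singular values above a given level by at most one.

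\subsection{Two Lemmas on Averages}
The first lemma is a standard Remez-type inequality (see \cite{bg}).

\begin{lemma}\label{L5}
Let $P\ne0$ be a complex polynomial of degree at most $k\ge1$ in each of $D$ variables. Let $\zb$ be uniform on $[0,1]^D$ or on the unit torus in $\mathbb C^D$, and let $\norm{P}_\infty$ be the maximum of $|P|$ there. For an absolute constant $C_0$,
\begin{equation*}
\E\big(\norm{P}_\infty/|P(\zb)|\big)^{1/(2k)}\le C_0^D.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For $P(z)=z-\zeta$ and $k=1$, the expectation is bounded uniformly in $\zeta\in\mathbb C$. Factoring $P$ and applying H\"older's inequality gives the case $D=1$. In general, let $\zb^\star$ maximize $|P|$. The case $D=1$ gives $\E_{z_1}|P(z_1,\zb')|^{-1/(2k)}\le C_0|P(z_1^\star,\zb')|^{-1/(2k)}$. Repeat this for each variable.
\end{IEEEproof}

\begin{lemma}\label{L6}
Fix $C,D,W$. There is a function $\Delta(T)=o(T)$, as $T\to\infty$, with the following property. If a smooth $g:[0,1]^D\to[1,\infty)$ satisfies $|\partial^{\ab}g|\le Ce^TW^{|\ab|}$ for all multi-indices $\ab$, then
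\begin{equation*}
\int_{[0,1]^D}\log g\ge\log\max g-\Delta(T).
\end{equation*}
\end{lemma}
\begin{IEEEproof}
The Taylor polynomial $P$ of degree $k$ approximates $g$ within $Ce^T(DW)^{k+1}/(k+1)!$. This is at most $1/2$ for some $k=O(T/\log T)$. Since $g\ge1$, we get $|P|\le2g$ and $\norm{P}_\infty\ge\frac12\max g$. Lemma \ref{L5} and Jensen's inequality give the claim with $\Delta=2\log2+2kD\log C_0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T1}: Lower Bound}
By the bounded differences inequality, $\rk_\lambda(\Sm)-\E\rk_\lambda(\Sm)=o(s^d)$ in probability. It suffices to bound the expectation.

{\it Step 1: reductions.} Suppose that each of $p_1,\ldots,p_n,\tau$ is changed by at most $\delta$ in total variation. Then $\Rc$ changes by at most $(\kappa+\mu)\delta$. By coupling the rows and columns, $\E\rk_\lambda(\Sm)$ changes by at most $(N+M)\delta$. We may therefore assume that all densities have compact support and are constant on the cubes of a grid of side $1/q_0$, for an integer $q_0$.

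Fix a large multiple $q$ of $q_0$. In this subsection $C$ does not depend on $q$. Replacing $s$ by $q^2\lceil s/q^2\rceil$ amounts to dilating $\tau$ by a factor tending to one, which changes it by $o(1)$ in total variation. So we may also assume that $s=mq^2$ with $m$ an integer. A {\it cube} will mean a set $(\zb+[0,1)^d)/q$ with $\zb\in\mathbb Z^d$. We divide each cube into $m^d$ {\it cells} of side $1/(mq)=q/s$.

{\it Step 2: a maximum flow.} Let $p_{\zb}$ and $\tau_{\zb'}$ be the values of $p$ and $\tau$ on the $O(q^d)$ cubes where they are positive. Join a source to each input cube $\zb$ with capacity $\lfloor\kappa q^dp_{\zb}\rfloor$. Join each frequency cube $\zb'$ to a sink with capacity $\lfloor\mu q^d\tau_{\zb'}\rfloor$. Join every input cube to every frequency cube with capacity one.

Consider a cut of this network. Let $A$ be the union of the input cubes on the source side, and $\Omega$ the union of the frequency cubes on the sink side. The capacity of the cut is at least $q^{2d}\cut(A,\Omega)-Cq^d$. By the integral max-flow min-cut theorem \cite{ff}, there is a set $\Gamma$ of distinct pairs $g=(\zb_g,\zb'_g)$ with
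\begin{equation}\label{flow}
|\Gamma|\ge q^{2d}\Rc-Cq^d,
\end{equation}
in which no cube occurs more often than its capacity.

{\it Step 3: a deterministic placement.} We use generic translates of a lattice, as in multi-coset sampling and in \cite{kolountzakis}, but on the input and frequency sides simultaneously. For offsets $\ub_g,\wb_g\in[0,1)^d$, define the $|\Gamma|\times|\Gamma|$ matrix
\begin{equation*}
\Cb_{gh}=\mathrm{e}\big(\zb_g^\top\wb_h+\zb_h'^\top\ub_g\big).
\end{equation*}
Its determinant is a trigonometric polynomial in the offsets. In the term of a permutation $\pi$, the variable $\ub_g$ has frequency $\zb'_{\pi(g)}$ and the variable $\wb_{\pi(g)}$ has frequency $\zb_g$. These agree with the frequencies of the identity term only if $\zb'_{\pi(g)}=\zb'_g$ and $\zb_{\pi(g)}=\zb_g$ for all $g$. The pairs are distinct, so this forces $\pi$ to be the identity. Hence $\det\Cb$ is not identically zero. Fix offsets, independent of $m$, for which $\Cb$ is invertible.

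For $g,h\in\Gamma$ and $\ab,\ab'\in\{0,\ldots,m-1\}^d$, set
\begin{equation}\label{place}
\xb_{g,\ab}=\frac{m\zb_g+\ab+\ub_g}{mq},\qquad
\xib_{h,\ab'}=\frac{m\zb'_h+\ab'+\wb_h}{mq}.
\end{equation}
The number of these points in a cell is at most the capacity of its cube. Let $\Zb_0$ have entries $\mathrm{e}(s\,\xib_{h,\ab'}^\top\xb_{g,\ab})$. Modulo one,
\begin{equation*}
s\,\xib_{h,\ab'}^\top\xb_{g,\ab}\equiv\zb_g^\top\wb_h+\zb_h'^\top\ub_g+\frac{(\ab+\ub_g)^\top(\ab'+\wb_h)}{m}.
\end{equation*}
Let $\Fb$ be the unitary matrix with entries $m^{-d/2}\mathrm{e}(\ab^\top\ab'/m)$. Put $\Db_{\wb}=\diag[\mathrm{e}(\ab^\top\wb/m)]_{\ab}$ and $\Tb_{\ub}=\Fb\Db_{\ub}\Fb^*$. The $(g,h)$ block of $m^{-d/2}\Zb_0$ is then
\begin{equation*}
\Cb_{gh}\,\mathrm{e}(\ub_g^\top\wb_h/m)\,\Db_{\wb_h}\Tb_{\ub_g}\Fb.
\end{equation*}

For fixed $\ub,\wb$ we have $\norm{\Db_{\wb}\Tb_{\ub}-\Tb_{\ub}\Db_{\wb}}_F^2=o(m^d)$. For integer vectors this holds because $\Tb_{\ub}$ is a cyclic shift, so the two products differ by a scalar factor $\mathrm{e}(\pm\ub^\top\wb/m)$. In general, replace the functions $\yb\mapsto\mathrm{e}(\yb^\top\wb)$ and $\yb\mapsto\mathrm{e}(\yb^\top\ub)$ on $[0,1)^d$ by Fej\'er means. These are trigonometric polynomials bounded by one, and they converge in $L^2$. The averages of the squared errors over the grid $\yb=\ab/m$ converge to the corresponding integrals. Letting $m$ and then the order of the means tend to infinity proves the claim.

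Consequently, up to an error of squared Frobenius norm $o(m^d)$, the matrix $m^{-d/2}\Zb_0$ equals
\begin{equation*}
\diag[\Tb_{\ub_g}]_g\,(\Cb\otimes\Ib)\,\diag[\Db_{\wb_h}\Fb]_h.
\end{equation*}
The outer factors are unitary. Hence, for some $c_q>0$, all but $o(s^d)$ of the $|\Gamma|m^d$ squared singular values of $\Zb_0$ are at least $c_qM$.

{\it Step 4: the best placement within the cells.} Condition on the cell of every random input and frequency. The points are then independent and uniform in their cells. The number of inputs in a cell of cube $\zb$ is a sum of independent Bernoulli variables whose mean tends to $\kappa q^dp_{\zb}$. Its variance is at most its mean, so its expected shortfall from the capacity is at most $Cq^{d/2}$. The same holds for frequencies. There are at most $C(s/q)^d$ cells, so the total shortfall $Y$ satisfies
\begin{equation}\label{short}
\E Y\le Cq^{-d/2}s^d.
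\end{equation}

By moving points within their cells, we can occupy all but at most $Y$ of the positions \eqref{place}. The resulting $N\times M$ matrix $\Zb=[\mathrm{e}(s\,\xib_l^\top\xb_j)]$ has at least $|\Gamma|m^d-Y-o(s^d)$ squared singular values that are at least $c_qM$.

Next we choose the phases. For index sets with $|I|=|J|$, the minor $\det\Hb_{IJ}$ is a trigonometric polynomial in the phases. Its coefficient of $\exp(\ii\sum_{l\in J}b_l)$ is $2^{-|J|/2}\det\Zb_{IJ}$. By the Cauchy-Binet formula and Parseval's identity, for $\rho>0$,
\begin{equation*}
\E_b\det(\Ib+\rho\Hb^\top\Hb)=\sum_{|I|=|J|}\rho^{|J|}\,\E_b(\det\Hb_{IJ})^2\ge\det\big(\Ib+\tfrac\rho2\Zb^*\Zb\big).
\end{equation*}
Take $\rho=e^T/M$ with $T\ge C_q\triangleq|\log(c_q/2)|$, and define $\Psi\triangleq\log\det(\Ib+e^T\Sm)$. We have found a configuration, with every point in its assigned cell, at which $\Psi$ takes a value
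\begin{equation}\label{best}
\Psi^\star\ge(T-C_q)\big(|\Gamma|m^d-Y-o(s^d)\big).
\end{equation}

{\it Step 5: a random placement is almost as good.} Fix all variables except one input, or except one pair $(\xib_l,b_l)$. Parametrize the free variable affinely by $[0,1]^d$ or $[0,1]^{d+1}$, and let $\hb$ be the corresponding row or column of $\Hb$. We use the matrix determinant lemma, together with $\det(\Ib+\rho\Hb^\top\Hb)=\det(\Ib+\rho\Hb\Hb^\top)$ in the case of a column. This gives
\begin{equation*}
\Psi=\text{const}+\log\big(1+\rho\,\hb^\top\Qb\hb\big),\qquad \mathbf 0\preceq\Qb\preceq\Ib,
\end{equation*}
where $\Qb$ does not depend on the free variable.

Cells have side $q/s$ and the supports are bounded. Hence $\norm{\partial^{\ab}\hb}\le(Cq)^{|\ab|}\sqrt{2\max\{M,N\}}$. By Leibniz's rule, Lemma \ref{L6} applies to $1+\rho\,\hb^\top\Qb\hb$, with constants independent of $s$ and of the fixed variables. So replacing any given value of the free variable by a uniformly random one lowers the expectation of $\Psi$ by at most $\Delta(T)$. Starting from the configuration in \eqref{best} and randomizing the $N+M$ variables one at a time, we obtain
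\begin{equation}\label{hybrid}
\E[\Psi\mid\text{cells}]\ge\Psi^\star-(N+M)\Delta(T).
\end{equation}

An eigenvalue $u\le e^{-T}$ of $\Sm$ contributes at most one to $\Psi$, and any eigenvalue $u$ contributes at most $T+u$. Therefore $\Psi\le T\rk_{e^{-T}}(\Sm)+M+2N$. Combining this with \eqref{flow} and \eqref{short}-\eqref{hybrid},
\begin{equation*}
\liminf_{s\to\infty}\frac{\E\rk_{e^{-T}}(\Sm)}{s^d}\ge\Big(1-\frac{C_q}T\Big)\big(\Rc-Cq^{-d/2}\big)-\frac{C(1+\Delta(T))}{T}.
\end{equation*}
Choose $q$ large, then $T$ large, and set $\lambda=e^{-T}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T1}: Upper Bound}
Let $(A_\star,\Omega_\star)$ be a minimizer with $\Omega_\star=-\Omega_\star$, and let $\delta>0$. There are finite unions of grid cubes $A$ and $\Omega=-\Omega$ such that
\begin{equation}\label{approx}
\cut(A,\Omega)\le\Rc+\delta,\qquad p(A_\star\setminus A)\le\delta,\qquad\tau(\Omega\setminus\Omega_\star)\le\delta.
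\end{equation}
If both sets have finite volume, this is approximation in measure. If one has infinite volume, the other is null; we replace the null set by $\emptyset$ and truncate the other before approximating.

Consider one cube of $A$, of side $a$. Fix $\eta>0$ and put $m=\lfloor\eta^2s\rfloor$. Convolve the indicator of the concentric cube of side $a+\eta/2$ with $m$ copies of the uniform density on a centered cube of side $\eta/(2m)$. This classical cutoff $\chi$ equals one on the original cube and is supported in the concentric cube of side $a+\eta$.

For $\xib\in\Omega$, expand $\chi(\xb)\mathrm{e}(s\,\xib^\top\xb)$ in a Fourier series on the larger cube. The coefficient at $\zetab\in\mathbb Z^d/(a+\eta)$ has modulus at most
\begin{equation*}
\prod_{j=1}^d\min\Big\{1,\frac{2m}{\pi\eta|\zeta_j-s\xi_j|}\Big\}^m.
\end{equation*}
Keep the frequencies $\zetab\in s(\Omega+[-\eta,\eta]^d)$. The moduli of the discarded coefficients sum to at most $Cs^d(2/\pi)^m$. The number of frequencies kept is $(a+\eta)^d(|\Omega+[-\eta,\eta]^d|+o(1))s^d$. They form a symmetric set, so the real functions in their span form a real space of that dimension.

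Now sum over the cubes of $A$ and take $\eta$ small. For large $s$ we obtain a real space $\Uc$ of functions on $A$ with $\dim\Uc\le(|A||\Omega|+\delta)s^d$. For some $\gamma>0$, every feature with $\xib_l\in\Omega$ is within $e^{-\gamma s}$ of some $u_l\in\Uc$, uniformly on $A$.

Let $V$ consist of the vectors $\thetab$ such that $\theta_l=0$ whenever $\xib_l\notin\Omega$, $f_{\thetab}$ vanishes at every input outside $A$, and $\sum_{l:\xib_l\in\Omega}\theta_lu_l=0$. Counting constraints gives
\begin{equation}\label{dimV}
\dim V\ge M-(\Rc+3\delta)s^d,
\end{equation}
both w.h.p.\ and, for large $s$, in expectation. Every unit vector $\thetab\in V$ satisfies
\begin{equation}\label{small}
\sup_A|f_{\thetab}|\le\sqrt M e^{-\gamma s},\qquad\thetab^\top\Sm\thetab\le Ne^{-2\gamma s}.
\end{equation}
The min-max principle with $\delta=\epsilon/3$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T2}}
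The posterior covariance of $\thetab$ is $M^{-1}(\Ib+\Sm/\sigma_v^2)^{-1}$, so the optimal error equals
\begin{equation*}
\frac1M\,\E\sum_{j=1}^M\frac{\sigma_v^2}{\sigma_v^2+\lambda_j(\Sm)}.
\end{equation*}
Each term lies in $[0,1]$. It tends to zero uniformly over eigenvalues above a fixed $\lambda$, and to one uniformly over eigenvalues at most $e^{-\gamma s}$. Theorem \ref{T1} gives the limit.

By \eqref{cut2}, $\Rc=\mu+\min_A\{\kappa p(A^c)-\int(\mu\tau-|A|)_+\}$, and $A=\R^d$ shows that $\Rc\le\mu$. Hence $\Rc=\mu$ exactly when $\kappa\ge\kappa^\star$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T3}}
The law of the hidden layer is invariant under permutations of the features and under the sign changes $b_l\mapsto b_l+\pi$. The update and both losses respect these symmetries. We may therefore apply a uniformly random signed permutation to $\thetab$ and assume $\E[\thetab\thetab^\top]\preceq\Ib/M$.

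Define
\begin{equation*}
\Jb_i\triangleq\Sm_i(\Ib+\Sm_i)^{-1},\qquad\Jb\triangleq\frac1n\sum_i\Jb_i,\qquad\Bb\triangleq\Lb\otimes\Ib+\diag[\Jb_1,\ldots,\Jb_n].
\end{equation*}
Then $\mathbf 0\preceq\alpha\Bb\preceq\Ib$. The stacked error is $-\Xb\thetab+\Wb\zetab$, where
\begin{equation*}
\Xb=(\Ib-\alpha\Bb)^k(\1\otimes\Ib),\qquad\Wb=\alpha\sum_{j=0}^{k-1}(\Ib-\alpha\Bb)^j,\qquad\zetab_i=\frac1M(\Ib+\Sm_i)^{-1}\Hb_i^\top\vb_i.
\end{equation*}

{\it Noise.} Given the inputs, the hidden layer and $\thetab$, the vector $\zetab$ has mean zero and covariance at most $\sigma_v^2\Bb/M$. Since $\Wb\Bb\Wb\preceq\alpha k\Ib$, the covariance of $\Wb\zetab$ is at most $\alpha k\sigma_v^2\Ib/M$. The noise thus adds at most $\alpha k\sigma_v^2$ to \eqref{err1}. As $\sum_l\phi(\xb,\omegab_l)^2\le2M$, it adds at most $3\alpha k\sigma_v^2$ to \eqref{err2}.

{\it Bias.} Let $\ub=(\ub_1,\ldots,\ub_n)$ have block average $\bar\ub$. Since $\Jb_i\preceq\Ib$,
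\begin{equation*}
\sum_i\ub_i^\top\Jb\ub_i\le\sum_i\bar\ub^\top\Jb_i\bar\ub+\sum_i\norm{\ub_i-\bar\ub}^2\le2\sum_i\ub_i^\top\Jb_i\ub_i+3\sum_i\norm{\ub_i-\bar\ub}^2.
\end{equation*}
Hence $\Bb\succeq a\,\Ib\otimes\Jb$ with $a=\min\{1,\lambda_{n-1}(\Lb)\}/3$. We have $(1-u)^{2k}\le(1+ku)^{-1}$ on $[0,1]$, and matrix inversion reverses order. Therefore
\begin{equation*}
\norm{\Xb}_F^2\le n\tr{(\Ib+\alpha ka\Jb)^{-1}}.
\end{equation*}
For $\Lambda>0$, the matrices $\Sm_i$ together have at most $2N/\Lambda$ eigenvalues above $\Lambda$. Any $\ub\in\R^M$ orthogonal to the corresponding eigenvectors satisfies $\ub^\top\Jb\ub\ge\ub^\top\Sm\ub/(n(1+\Lambda))$. So $\Jb$ has at least $\rk_\lambda(\Sm)-2N/\Lambda$ eigenvalues above $\lambda/(n(1+\Lambda))$.

Given $\delta\in(0,1)$, choose $\Lambda$ large and take $\lambda$ from Theorem \ref{T1}. Once $\alpha ka$ exceeds a constant independent of $s$ and of the edge set, we get for large $s$
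\begin{equation}\label{bias}
\E\norm{\Xb}_F^2\le nM(1-\Rc/\mu+\delta).
\end{equation}
Since $\E\norm{\Xb\thetab}^2\le\E\norm{\Xb}_F^2/M$, this proves \eqref{err1}.

{\it Location of the error.} Take $A,\Omega,V$ as in \eqref{approx}-\eqref{small}, and let $\Pib$ be the orthogonal projection onto $V$. Because $\Lb\1=\mathbf 0$ and $\Jb_i^2\preceq\Sm$, \eqref{small} gives
\begin{equation*}
\norm{\Xb\Pib-\1\otimes\Pib}\le\alpha k\norm{\Bb(\1\otimes\Pib)}=o(1).
\end{equation*}
Put $\Yb=\Xb-\1\otimes\Pib$, and denote the $M\times M$ blocks of $\Xb,\Yb$ by $\Xb_i,\Yb_i$. Then $\norm{\Yb}\le2\sqrt n$ and $\norm{\Yb}_F^2=\norm{\Xb}_F^2-n\dim V+o(M)$. By \eqref{dimV} and \eqref{bias}, $\E\norm{\Yb}_F^2\le C\delta M$, where $C$ is independent of $\delta$.

The rows of $\Pib$ with $\xib_l\notin\Omega$ vanish, and on average at most $\delta M$ frequencies lie in $\Omega\setminus\Omega_\star$. So the bias contributes at most $C\delta$ to the first term of \eqref{err2}.

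For the second term, let $[\Gb_E]_{ll'}=\int_E\phi(\xb,\omegab_l)\phi(\xb,\omegab_{l'})p\,d\xb$ and $\Gb=\Gb_{\R^d}$. With $\widehat p$ the Fourier transform of $p$, we have $|\Gb_{ll'}|\le\sum_\pm|\widehat p(s(\xib_l\pm\xib_{l'}))|$. Plancherel's theorem gives $\E\Gb_{ll'}^2\le4\norm{\tau}_\infty\norm{p}_\infty s^{-d}$ for $l\ne l'$, so $\E\norm{\Gb}_F^2\le CM$. Moreover,
\begin{equation*}
\tr{\Xb_i^\top\Gb_{A_\star}\Xb_i}\le2nM\,p(A_\star\setminus A)+2\tr{\Pib\Gb_A\Pib}+2\norm{\Gb}_F\norm{\Yb_i}\norm{\Yb_i}_F.
\end{equation*}
The middle term is exponentially small by \eqref{small}. The expectation of the right side is therefore at most $C\sqrt\delta M$. Dividing by $M$ and taking $\delta$ small proves \eqref{err2}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{T4}}
If $\kappa<\kappa^\star$, then $\Rc<\mu$ and (i) follows from Theorem \ref{T1}. For (ii) we need a selection lemma. The {\it volume} of a list of vectors is the square root of its Gram determinant.

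\begin{lemma}\label{L7}
Let $\ub_0\ne\mathbf 0$ and $\ub_1,\ldots,\ub_r$ have norm at most one, and let $\ub_1,\ldots,\ub_r$ have volume at least $e^{-U}$. For every $T>0$ there is $\wb$ with $\wb^\top\ub_0=1$ and $\norm{\wb}\le(r+1)^2e^T/\norm{\ub_0}$ that is orthogonal to all but at most $1+U/T$ of $\ub_1,\ldots,\ub_r$.
\end{lemma}
\begin{IEEEproof}
Repeatedly remove from $\ub_1,\ldots,\ub_r$ a vector whose distance to the span of the other remaining ones is below $e^{-T}$. Each removal multiplies the volume by more than $e^T$, and the volume never exceeds one. So at most $U/T$ vectors are removed. The remaining vectors have a biorthogonal system $\{\wb_j\}$ with $\norm{\wb_j}\le e^T$.

Write $\yb=\ub_0/\norm{\ub_0}$ as $\yb_0+\sum_j(\yb^\top\ub_j)\wb_j$, where $\yb_0$ is orthogonal to all remaining vectors. There are at most $r+1$ terms. Each has norm at most $(r+1)e^T$ and is orthogonal to all remaining vectors except possibly one. Some term has inner product at least $\norm{\ub_0}/(r+1)$ with $\ub_0$. Rescale that term.
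\end{IEEEproof}

{\it Step 1: annihilating a few frequencies.} Let $\tau$ be supported in $[-R,R]^d$. A {\it cosine polynomial} of degree $k$ is a function
\begin{equation*}
P(\xib)=\sum_{\ab\in\{0,\ldots,k\}^d}c_{\ab}\prod_{j=1}^d\cos(\pi a_j\xi_j/R),\qquad\norm{P}_1\triangleq\sum_{\ab}|c_{\ab}|.
\end{equation*}
Under multiplication, degrees add and $\norm{\cdot}_1$ is submultiplicative. Fix $\delta\in(0,1)$. We claim that the following holds w.h.p. For every $J\subset[M]$ with $|J|\le\delta M$ and every $l\notin J$, some cosine polynomial satisfies
\begin{equation}\label{kill}
P(\xib_l)=1,\qquad P(\xib_j)=0\ \ (j\in J),\qquad\deg P+\log\norm{P}_1\le C\delta^{1/(2d)}s,
\end{equation}
where $C$ is independent of $\delta$.

For $r\in[M]$, put $k=\lceil r^{1/d}\rceil$. Let $\ub(\xib)$ be the vector of the $(k+1)^d$ cosine products, divided by $(k+1)^{d/2}$. Then $(k+1)^{-d/2}\le\norm{\ub(\xib)}\le1$. For a unit vector $\wb$, orthogonality of the cosines gives $\max|\wb^\top\ub|\ge(2k+2)^{-d/2}$. Up to a unimodular factor, $\wb^\top\ub$ is a polynomial of degree at most $2k$ in each variable on the torus. Since $\tau$ is bounded, Lemma \ref{L5} yields $\E|\wb^\top\ub(\xib)|^{-1/(4k)}\le C$.

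Apply this successively, with $\wb$ orthogonal to the earlier vectors. The volume $v$ of $r$ independent copies of $\ub(\xib)$ then satisfies $\E v^{-1/(4k)}\le C^r$. There are at most $(eM/r)^r$ subsets of size $r$, and $r\log(eM/r)\ge\max\{r,\log M\}$. By Markov's inequality and a union bound, with probability at least $1-1/M$, every subset of every size $r$ has volume at least $e^{-U}$, where $U=Ckr\log(eM/r)$.

Suppose $|J|=r\ge4$. Lemma \ref{L7} with $\ub_0=\ub(\xib_l)$ and $T=4U/r$ gives a cosine polynomial that equals one at $\xib_l$ and vanishes on at least half of the frequencies in $J$. Its degree and the logarithm of its norm are at most
\begin{equation*}
Cr^{1/d}\log(eM/r)\le Cs(r/M)^{1/(2d)}.
\end{equation*}
Repeat on the remaining frequencies and multiply the polynomials. The costs sum geometrically. At most three frequencies are left, and each is annihilated by an affine function of $\cos(\pi\xi_1/R)$. This costs $O(\log M)$, because the $M$ values of that cosine are w.h.p.\ $M^{-6}$-separated. This proves \eqref{kill}.

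{\it Step 2: no unit vector is exponentially small everywhere.} Let $O$ be the open set in the hypothesis. Choose a compact $K_0\subset O$ with $|K_0|\ge\mu\norm{\tau}_\infty$, and $\eta>0$ with $K_0+[-2\eta,2\eta]^d\subset O$. Put $K_1=K_0+[-\eta,\eta]^d$. We claim that for every $\gamma>0$, w.h.p.,
\begin{equation}\label{peak}
\max_{K_1}|f_{\thetab}|\ge e^{-\gamma s}\norm{\thetab}\qquad\text{for all }\thetab\in\R^M.
\end{equation}

Draw $M$ auxiliary inputs uniformly from $K_0$, and divide their feature matrix by $\sqrt{2M}$. Its columns have norm at most one. Because the phases are uniform, they all have norm at least $M^{-3}$ w.h.p. By \eqref{unif} and Theorem \ref{T1}, w.h.p.\ the matrix has $r\ge(1-\delta/2)M$ singular values above a constant. By the Cauchy-Binet formula, some $r$ columns have volume at least $e^{-C_\delta M}$.

For each $l$, apply Lemma \ref{L7} to these columns, with $\ub_0$ the $l$-th column and $T=\log M$. We obtain a signed measure on $K_0$ of total variation at most $M^C$. It integrates the $l$-th feature to one, and it integrates to zero every other feature outside a set $J$ with $|J|\le\delta M$.

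Averaging $\phi(\xb+\yb,\omegab)$ over the $2^d$ shifts with $y_j=\pm a_j/(2Rs)$ multiplies $\phi(\xb,\omegab)$ by $\prod_j\cos(\pi a_j\xi_j/R)$. Multiplication of each feature by $P(\xib)$ from \eqref{kill} is therefore convolution with a measure of total variation at most $\norm{P}_1$. For small $\delta$, this measure is supported in $[-\eta,\eta]^d$. The convolution of the two measures is supported in $K_1$ and integrates $f_{\thetab}$ to $\theta_l$. Its total variation is at most $M^C\exp(C\delta^{1/(2d)}s)$. Taking $\delta$ small proves \eqref{peak}.

{\it Step 3: passing to the samples.} Let $\norm{\thetab}=1$, and let $\xb_0\in K_1$ attain the maximum in \eqref{peak}. Put $k=\lceil\gamma s\rceil$. On the cube of side $h\le\eta$ centered at $\xb_0$, the Taylor polynomial of $f_{\thetab}$ of degree $k$ has error at most $\sqrt{2M}(2\pi edRh/\gamma)^{k+1}$. By Lemma \ref{L5} and Markov's inequality, this polynomial has modulus at least $(2C_0^d)^{-2k}e^{-\gamma s}$ on half of the cube. Choose $h=h(\gamma)$ so small that the error is below half of this value for large $s$. Then, on the event \eqref{peak}, every unit $\thetab$ satisfies
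\begin{equation}\label{ball}
p\big(\{|f_{\thetab}|\ge u\}\big)\ge\pi_0,\qquad u\triangleq e^{-C_1\gamma s},
\end{equation}
where $C_1$ depends only on $d$, and $\pi_0>0$ is independent of $s$ and $\thetab$.

We finish with the small-ball method \cite{km}. Split the time steps into two batches, the first with sampling ratio $\kappa'\in(\kappa^\star,\kappa)$, and let $\Sm'$ be the contribution of the first batch to $\Sm$. Fix $\delta'>0$. By Theorem \ref{T1}, there is $\lambda>0$ such that w.h.p.\ the span $V$ of the eigenvectors of $\Sm'$ with eigenvalue at most $\lambda$ has dimension at most $\delta'M$.

Condition on the hidden layer and the first batch. Each set $\{|f_{\thetab}|\ge u\}$ with $\thetab\in V$ is the preimage of a union of two half-spaces of $V$, so these sets have VC dimension $O(\delta'M)$. For $N'$ i.i.d.\ points and a class of VC dimension $v$, the largest deviation of a count from its mean has expectation $O(\sqrt{vN'})$ \cite[Section 8.3]{vershynin}. Apply this and the bounded differences inequality to the second batch of each agent. The deviations of the pooled counts are then $O(\sqrt{\delta'}M)$ w.h.p. If $\delta'$ is small enough, \eqref{ball} shows that every unit $\thetab\in V$ satisfies $|f_{\thetab}|\ge u$ at some input of the second batch.

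Now write an arbitrary unit vector as $\thetab=\thetab'+\thetab''$ with $\thetab'\in V$ and $\thetab''\perp V$. If $\norm{\thetab''}\ge u/(4\sqrt{2M})$, the first batch gives $\thetab^\top\Sm\thetab\ge\lambda u^2/(32M)$. Otherwise $\norm{\thetab'}\ge1/2$ and $|f_{\thetab''}|\le u/4$ everywhere. Then $|f_{\thetab}|\ge u/4$ at some input of the second batch, so $\thetab^\top\Sm\thetab\ge u^2/(16M)$. Hence $\lambda_M(\Sm)\ge e^{-3C_1\gamma s}$ w.h.p. Since $\gamma$ is arbitrary, (ii) follows. \hfill$\blacksquare$

\end{document}
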